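\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{On the Amount of Unlabeled Data that Semi-supervised Expectation Maximization Can Tolerate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mixture is usually fitted to $m$ labeled and $n$ unlabeled samples by estimating it from the labeled samples and then running Expectation Maximization (EM) on all of them. We determine the worst-case error of this procedure when the model is correct and no separation is assumed. For every exponential family mixture, the squared parameter error after $t$ iterations is at most of order $1/m+\min\{t,n/m\}/m^2$, as long as this quantity is below a constant. We prove a matching lower bound for spherical Gaussian mixtures with unknown weights, at least six classes and dimension at least two. The worst-case error therefore \emph{grows} with the number of unlabeled samples. For these mixtures, the iterates keep the supervised rate if and only if $n=O(m^2)$, and they are uniformly consistent if and only if $n=o(m^3)$. With $n$ of order $m^3$, EM can turn a consistent classifier into one with constant excess error. Early stopping or down-weighting the unlabeled samples prevents this.
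\end{abstract}

\section{Introduction}

Labels are expensive, so the unlabeled samples in a semi-supervised problem often outnumber the labeled ones by a large factor. The standard generative method \cite{Nigam00} starts from the supervised estimate and runs EM on both sets. Sula and Zheng \cite{Sula22} asked how the labels affect the convergence of this algorithm. For population EM with a fixed labeled fraction, they showed that the labels shrink the error of an unsupervised step by an explicit factor. That factor tends to one as the labeled fraction tends to zero. It remains to understand how many unlabeled samples a given number of labels can keep under control.

One might expect no limit at all. EM starts within $O(m^{-1/2})$ of the truth, and the harm that unlabeled samples do in practice is usually attributed to a wrong model \cite{Nigam00,Cozman03}. We show that there is a limit even when the model is right, and we find its order. The contributions are the following.

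\begin{itemize}
\item For exponential family mixtures, we bound the error of the finite-sample EM iterates in terms of $m$, $n$ and the iteration count. The bound is uniform over compact parameter sets. It requires neither separation nor identifiability from the unlabeled samples.
\item For Gaussian mixtures, we show that the bound is attained over its whole range, from error $m^{-1/2}$ up to constant error.
\item We deduce that $n\asymp m^3$ is the exact threshold for uniform consistency of the iterates, and that at this threshold the resulting classifier can fail as well.
\end{itemize}

The classical theory of EM \cite{DLR77,Wu83,Redner84} gives ascent of the likelihood, and local linear convergence when the Fisher information is nonsingular. Balakrishnan \emph{et al.} \cite{BWY17} obtained finite-sample bounds inside a basin of contraction. Such basins shrink as components approach each other, so these results are not uniform in the true parameter. Dwivedi \emph{et al.} \cite{Dwivedi20} found the rates of unsupervised EM in singular two-component models. Jin \emph{et al.} \cite{Jin16} constructed bad local maxima for fixed weights, which lie far from the true parameter. Balanov and Bendory \cite{Balanov26} showed that with free weights, univariate population EM converges to the true density whenever the initial means are distinct. On the semi-supervised side, Castelli and Cover \cite{Castelli96} and \c{T}ifrea \emph{et al.} \cite{Tifrea23} studied the statistical value of the two kinds of samples. Li \emph{et al.} \cite{Li24} showed that a fixed labeled fraction speeds up EM when one class is rare. Cozman \emph{et al.} \cite{Cozman03} explained degradation by the asymptotic bias of a misspecified model, and Nigam \emph{et al.} \cite{Nigam00} proposed down-weighting the unlabeled samples to counter degradation. We know of no earlier sharp uniform error bound for semi-supervised EM, and of no earlier proof that unlabeled samples can destroy its uniform consistency under a correct model.

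\section{Expectation Maximization and Maximum Likelihood}

Let $p_\theta(k,y)$ be the joint density of a label $k\in\{1,\dots,K\}$ and a feature $y$. Write $f_\theta(y)=\sum_k p_\theta(k,y)$ and $q_k(y;\theta)=p_\theta(k,y)/f_\theta(y)$. The true parameter is $\theta_*$, with densities $p_*$ and $f_*$. We observe independent samples $(X_j,Y_j)\sim p_*$ for $j\le m$ and $Y_i'\sim f_*$ for $i\le n$.

\subsection{Maximum likelihood estimation}

Give each unlabeled sample a weight $\lambda\in(0,1]$. The ordinary likelihood has $\lambda=1$. Put $\gamma=m/(m+\lambda n)$. Maximizing the weighted likelihood amounts to minimizing
\begin{align}
F=\gamma L+(1-\gamma)U_n,\qquad
L(\theta)=\frac1m\sum_{j=1}^m\log\frac{p_*(X_j,Y_j)}{p_\theta(X_j,Y_j)},\qquad
U_n(\theta)=\frac1n\sum_{i=1}^n\log\frac{f_*(Y_i')}{f_\theta(Y_i')}.
\end{align}
These functions vanish at $\theta_*$. We write $U(\theta)=\E U_n(\theta)=\mathrm{KL}(f_*\|f_\theta)$.

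\subsection{Expectation Maximization}

The algorithm starts at the supervised estimate $\theta^0=\arg\min L$. The E-step forms
\begin{align}
Q(\theta;\theta^t)=\frac{\gamma}{m}\sum_{j=1}^m\log p_\theta(X_j,Y_j)
+\frac{1-\gamma}{n}\sum_{i=1}^n\sum_{k=1}^K q_k(Y_i';\theta^t)\log p_\theta(k,Y_i'),
\end{align}
and the M-step sets $\theta^{t+1}=\arg\max_\theta Q(\theta;\theta^t)$.

\section{Model}

\subsection{Exponential family mixture model}\label{sec:exp}

Let $\Theta\subset\R^p$ be open and convex, and let
\begin{align}\label{eq:model}
p_\theta(k,y)=p_0(k,y)\exp\{\theta\cdot T(k,y)-A_k(\theta)\},\qquad\theta\in\Theta .
\end{align}
We assume that every class has positive probability, that each $A_k$ is smooth and convex, and that $\sum_k\nabla^2A_k$ is positive definite.

This covers mixtures of any regular minimal exponential family. For known weights, as in \cite{Sula22}, $A_k$ is the log-partition function of class $k$. For unknown weights, every $A_k$ equals the log-partition function of the pair $(X,Y)$. Gaussian mixtures with unknown covariances and naive Bayes models are included.

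\subsection{Gaussian mixture model}\label{sec:gauss}

Let $\phi_\mu$ be the density of $\mathcal N(\mu,I_d)$, and take $p_\theta(k,y)=\pi_k\phi_{\mu_k}(y)$ with unknown weights $\pi$ and unknown means. In natural parameters this is of the form (\ref{eq:model}) with $\Theta=\R^p$. The M-step is the usual update by weighted frequencies and weighted averages.

\section{Main Results}

The worst-case error depends on $t$, $n$ and $\lambda$ through the single quantity
\begin{align}
H_t=\min\{t,\ \lambda n/m\}.
\end{align}

\begin{theorem}\label{thm:upper}
Consider the model of Section \ref{sec:exp}, a compact set $\cK\subset\Theta$ and $\eta>0$. There are $c,C,m_0>0$ such that the following holds for all $\theta_*\in\cK$, $m\ge m_0$, $n\ge1$ and $\lambda\in(0,1]$. With probability at least $1-\eta$, every iterate with $H_t\le cm^2$ is well defined and satisfies
\begin{align}\label{eq:upper}
|\theta^t-\theta_*|^2\le C\left(\frac1m+\frac{H_t}{m^2}\right).
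\end{align}
On the same event, every iterate with $H_t\le m$ satisfies
\begin{align}\label{eq:KL}
\mathrm{KL}(f_*\|f_{\theta^t})\le\frac{C}{m(1+H_t)}.
\end{align}
\end{theorem}

\begin{theorem}\label{thm:lower}
Consider the model of Section \ref{sec:gauss} with $K\ge6$ and $d\ge2$. There are a compact set $\cK$ and $c,m_0>0$ with the following property. For all $m\ge m_0$ and all $n,\lambda,t$ with $H_t\le cm^2$, there is $\theta_*\in\cK$ for which the weights $\pi^t$ of the iterate $\theta^t$ satisfy
\begin{align}\label{eq:lower}
\mathbb P\left(|\pi^t-\pi_*|^2\ge c\left(\frac1m+\frac{H_t}{m^2}\right)\right)\ge c .
\end{align}
\end{theorem}

The weights are bounded and locally Lipschitz in $\theta$, so the same bound holds for $|\theta^t-\theta_*|^2$. Hence, for ordinary EM run for at least $n/m$ iterations, the worst-case squared error is of order
\[
\frac1m+\frac{n}{m^3}\qquad\text{for all } n\le cm^3.
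\]
The classifier associated with $\theta$ is $y\mapsto\arg\max_kp_\theta(k,y)$. Its excess error is its error probability minus the Bayes error.

\begin{theorem}\label{thm:threshold}
Consider the model of Theorem \ref{thm:lower} with $\lambda=1$, $n=n(m)$ and $m\to\infty$. Then:
\begin{enumerate}
\item $\sup_t|\theta^t-\theta_*|=O_P(m^{-1/2})$ uniformly on compact sets if and only if $n=O(m^2)$;
\item $\sup_t|\theta^t-\theta_*|\to0$ in probability uniformly on compact sets if and only if $n=o(m^3)$;
\item if $n=\lfloor\Lambda m^3\rfloor$ with $\Lambda>0$ fixed and sufficiently small, there are $c>0$ and parameters $\theta_*=\theta_*(m)$ in a compact set such that, for large $m$ and with probability at least $c$, all iterates with $t\ge n/m$ have excess error at least $c$. The starting point $\theta^0$ has excess error $O_P(m^{-1/2})$.
\end{enumerate}
The ``if'' parts of 1) and 2) hold for every model of Section \ref{sec:exp}.
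\end{theorem}

\section{Conclusion and Discussion}

The proofs follow a simple picture. Write $\eps=m^{-1/2}$. The labels cannot reliably find the direction between two class means that are at distance of order $\eps$. Two neighboring classes can make a wrong direction locally optimal for the unlabeled likelihood, so that EM is left with a density error of size $\eps^2$. From then on, EM behaves as if the model were misspecified by that amount. A parameter to which the density has sensitivity $b$ acquires a bias of order $b\eps^2/(b^2+\gamma)$. This is largest at $b\asymp\sqrt\gamma$, where it has order $\sqrt{n/m^3}$. In our construction, that parameter is the division of weight between two further classes.

The failure belongs to the algorithm and not to the likelihood. By (\ref{eq:L}) and (\ref{eq:log}) below, the minimizer of $F$ over a fixed ball around $\theta_*$ has squared error $O_P(\log(2n)/m)$. Theorem \ref{thm:upper} also gives two remedies that need no knowledge of the separation: stop after $m$ iterations, or take $\lambda=\min\{1,m^2/n\}$. By Theorem \ref{thm:lower}, any choice for which $H_t/m$ is unbounded loses the supervised rate at some iterate.

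\begin{example}
Let $n=m^{5/2}$. In the worst case, ordinary EM raises the parameter error from order $m^{-1/2}$ to order $m^{-1/4}$. With $\lambda=m^{-1/2}$, the error stays $O_P(m^{-1/2})$ at every iteration, and after $m$ iterations the divergence of the fitted density is $O_P(m^{-2})$.
\end{example}

These are worst-case statements. As in a minimax lower bound, the unfavorable parameter depends on $m$ and $H_t$. The constants depend on the model, and we have not tried to make the failure probability large. When $n\gg m^3$, we show that some iterate has constant error, but we do not determine the limit of the iteration. We also leave open the exact rate for known weights, for $d=1$ and for $K\le5$.

\section{Proof of Theorem \ref{thm:upper}}

Put
\[
\eps=m^{-1/2},\qquad \sigma=\gamma\eps^2+\eps^4,\qquad \delta=\theta-\theta_*,\qquad \delta_t=\theta^t-\theta_*,\qquad F_t=F(\theta^t).
\]
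Fix $R>0$ such that the closed $2R$-neighborhood of $\cK$ lies in $\Theta$, and let $\Ball=\{|\delta|\le R\}$. Positive constants $c_0,C_0$ depend only on the model, $\cK$ and $R$. Constants $C$ may also depend on $\eta$. All of them may change from line to line, and $m$ is large in terms of $\eta$. The distinction between the two kinds of constants matters in the next section.

Let $\mathbb P_n$ denote the average over the unlabeled samples and $\hat\pi_k$ the labeled class frequencies. Set
\[
\bar q_k(\theta)=\gamma\hat\pi_k+(1-\gamma)\mathbb P_nq_k(\cdot\,;\theta).
\]

\subsection{The sample likelihood}

\begin{lemma}\label{lem:event}
With probability at least $1-\eta$, the following hold on $\Ball$. The derivatives of $U_n-U$ of order at most four are bounded by $C/\sqrt n$, and those of $F$ by $C_0$. Moreover $\bar q_k\ge c_0$, $|\nabla\bar q_k|\le C_0$, $|\nabla F(\theta_*)|\le C\eps$ and $|\delta_0|\le C\eps$. For a constant $c_L>0$ independent of $\eta$,
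\begin{align}
L&\ge2c_L|\delta|^2-C\eps^2,\qquad |\nabla L|\le C_0|\delta|+C\eps,\label{eq:L}\\
U_n&\ge U/2-C/n-C|\delta|^3/\sqrt n,\label{eq:local}\\
U_n&\ge-C\log(2n)/n,\label{eq:log}\\
F&\ge c_L\gamma|\delta|^2-C\sigma.\label{eq:barrier}
\end{align}
\end{lemma}

\begin{proof}
For $\theta\in\Ball$ and $|u|\le R$, we have $e^{u\cdot T}p_\theta\le C_0p_{\theta+u}$ and $p_*^2/p_\theta\le C_0p_{2\theta_*-\theta}$. The first inequality bounds all moments of $T$ under $p_\theta$. The derivatives of $\log f_\theta$ and of $q_k$ are polynomials, with bounded coefficients, in the functions $q_l(y;\theta)T(l,y)^\alpha$. They therefore have bounded moments of every order under $f_\theta$. By the second inequality and Cauchy--Schwarz, the same is true under $f_*$.

Apply the Sobolev inequality $\sup_\Ball|g|^2\le C_0\sum_{|\alpha|\le p}\int_\Ball|\partial^\alpha g|^2$, take expectations and use Markov's inequality. With probability at least $1-\eta/4$, the functions $U_n-U$ and $(\mathbb P_n-\E)q_k$, with their derivatives up to order four, are at most $C/\sqrt n$ on $\Ball$. By Chebyshev's inequality, $|\hat\pi-\pi_*|+|\nabla L(\theta_*)|\le C\eps$ with the same probability. Now $(1-\gamma)/\sqrt n\le\eps$, the function $\E q_k$ is bounded below by compactness, and $\nabla^2L=\sum_k\hat\pi_k\nabla^2A_k$ is uniformly positive definite on $\Ball$. This proves all assertions up to and including (\ref{eq:L}).

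For (\ref{eq:local}), let $\ell=\log(f_\theta/f_*)$, and let $\ell_2$ be its second-order Taylor polynomial in $\delta$. The functions $\ell_2$ lie in a fixed subspace of $L^2(f_*)$ of dimension at most $p+p^2$. Apply Chebyshev's inequality to an orthonormal basis of this subspace. With probability at least $1-\eta/4$,
\[
|(\mathbb P_n-\E)\ell_2|\le C(\E\ell_2^2)^{1/2}/\sqrt n\qquad\text{for all }\delta.
\]
Every real $\ell$ satisfies $\ell^2\le C_0(e^\ell-1-\ell)+\ell^6$, and $\E(e^\ell-1-\ell)=U$. Since $\E\ell^6$ and $\E(\ell-\ell_2)^2$ are at most $C_0|\delta|^6$, we obtain $\E\ell_2^2\le C_0(U+|\delta|^6)$. The Taylor remainder of $U_n-U$ is at most $C|\delta|^3/\sqrt n$. Thus $|U_n-U|\le C(\sqrt U+|\delta|^3)/\sqrt n$, which gives (\ref{eq:local}).

For fixed $\theta$ we have $\E e^{-nU_n(\theta)}=1$. Markov's inequality on a $1/n$-net of $\Ball$, together with the Lipschitz bound on $U_n$, gives (\ref{eq:log}) outside a further event of probability $\eta/4$.

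Finally, we claim that
\begin{align}\label{eq:claim}
nU_n\ge-c_Lm|\delta|^2-C(1+n/m^2).
\end{align}
Let $l=C\log(2n)$, with the constant of (\ref{eq:log}). If $l\le c_Lm|\delta|^2+n/m^2$, then (\ref{eq:log}) proves the claim. Otherwise $n<m^2l$, which forces $l=O(\log m)$, and $|\delta|^2<l/(c_Lm)$. In that case $\sqrt n|\delta|^3=O(m^{-1/2}\log^2m)$, and (\ref{eq:local}) proves the claim. Multiply (\ref{eq:claim}) by $(1-\gamma)/n\le\min\{\gamma/m,1/n\}$ and add $\gamma L$ to obtain (\ref{eq:barrier}).
\end{proof}

The rest of the proof takes place on this event.

\subsection{One iteration}

We use the mirror descent description of EM from \cite{Kunstner21}, with a divergence that may vary with $t$. Define
\[
D_t(\theta',\theta)=\sum_k\bar q_k(\theta^t)\left[A_k(\theta')-A_k(\theta)-\nabla A_k(\theta)\cdot(\theta'-\theta)\right].
\]
Up to an additive constant, $-Q(\theta;\theta^t)$ equals
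\[
F_t+\nabla F(\theta^t)\cdot(\theta-\theta^t)+D_t(\theta,\theta^t).
\]
By Jensen's inequality, this function majorizes $F$. It is convex on $\Theta$, and its Hessian lies between $c_0I$ and $C_0I$ on $\Ball$. Also $|\nabla F(\theta^t)|\le C_0|\delta_t|+C\eps$. Hence there is $R_1\in(0,R/3]$ such that, whenever $|\delta_t|\le R_1$, the M-step has a unique solution in the interior of $\Ball$. Its first-order condition gives, for every $\theta$,
\begin{align}\label{eq:three}
F_{t+1}\le F_t+\nabla F(\theta^t)\cdot(\theta-\theta^t)+D_t(\theta,\theta^t)-D_t(\theta,\theta^{t+1}).
\end{align}
The same condition, and (\ref{eq:three}) with $\theta=\theta^t$, give
\begin{align}\label{eq:step}
c_0|\nabla F(\theta^t)|\le|\theta^{t+1}-\theta^t|\le C_0|\nabla F(\theta^t)|,\qquad
F_t-F_{t+1}\ge c_0|\theta^{t+1}-\theta^t|^2 .
\end{align}

The function $F$ need not be convex, but it is almost nonnegative, and this will serve instead. Every cubic polynomial $g$ with $g(0)=0$ satisfies
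\[
g'(1)-g(1)=\frac{g(3)+3g(-1)}{12}.
\]
For $g(s)=F(\theta_*+s\delta)$ with $|\delta|\le R_1$, this identity holds up to an error $C_0|\delta|^4$. By (\ref{eq:barrier}),
\begin{align}\label{eq:star}
F(\theta)-\nabla F(\theta)\cdot\delta\le C(\sigma+|\delta|^4).
\end{align}

Let $E_t=D_t(\theta_*,\theta^t)+F_t$. The Lipschitz bound on $\bar q_k$ and (\ref{eq:step}) give
\[
D_{t+1}(\theta_*,\theta^{t+1})-D_t(\theta_*,\theta^{t+1})
\le C_0|\theta^{t+1}-\theta^t|\,|\delta_{t+1}|^2\le F_t-F_{t+1}+C_0|\delta_{t+1}|^4 .
\]
Combine this with (\ref{eq:three}) at $\theta=\theta_*$, with (\ref{eq:star}), and with $|\delta_{t+1}|\le C(|\delta_t|+\eps)$. The result is
\begin{align}\label{eq:lyap}
E_{t+1}\le E_t-F_{t+1}+C(\sigma+|\delta_t|^4).
\end{align}

\subsection{The whole trajectory}

We have $F_0,E_0\le C\eps^2$ and $\sigma\le2\eps^2$. For $\theta^t\in\Ball$ we also have $E_t\ge c_0|\delta_t|^2-C\sigma$. So $E_t\le E_0$ implies $|\delta_t|\le C\eps$, and then (\ref{eq:lyap}) gives $E_{t+1}\le E_t-F_{t+1}+C_1\sigma$ for a fixed constant $C_1$.

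Let $t_0$ be the first time at which $F_t\le2C_1\sigma$. By induction,
\[
E_t\le E_0-\frac12\sum_{s=1}^tF_s\qquad\text{for }t<t_0 .
\]
It follows that $t_0$ is finite and that $|\delta_t|\le C\eps$ for $t\le t_0$. Since $F_t$ is nonincreasing, we also obtain, for as long as the iterates exist,
\begin{align}\label{eq:Ft}
F_t\le\frac{C\eps^2}{t+1}+C\sigma .
\end{align}

Now let $t>t_0$, and suppose that $|\delta_s|\le R_1$ for all $s<t$. Inequality (\ref{eq:barrier}) gives $|\delta_t|^2\le C\sigma/\gamma$. Cauchy--Schwarz, (\ref{eq:step}) and (\ref{eq:barrier}) give
\[
|\theta^t-\theta^{t_0}|^2\le C_0t(F_{t_0}-F_t)\le Ct\sigma .
\]
As $1/\gamma=1+\lambda n/m$, we conclude that
\[
|\delta_t|^2\le C\eps^2+C\sigma\min\{t,1/\gamma\}\le C(\eps^2+\eps^4H_t).
\]
For $H_t\le cm^2$ with $c$ small, the right side is below $R_1^2$ and the induction continues. This proves (\ref{eq:upper}).

Suppose that $H_t\le m$, so that $|\delta_t|\le C\eps$. If $\lambda n<m$, then (\ref{eq:KL}) follows from $U\le C_0|\delta|^2$. Otherwise $\gamma\le1/2$ and $1/n\le2\gamma\eps^2$. Then (\ref{eq:L}), (\ref{eq:local}) and (\ref{eq:Ft}) give
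\[
U(\theta^t)\le C\eps^2\left(\frac1{t+1}+\gamma+\eps^2\right)\le\frac{C\eps^2}{1+H_t},
\]
which is (\ref{eq:KL}). \qed

\section{Proof of Theorem \ref{thm:lower}}

\subsection{A wrong direction that is locally optimal}

Write $\partial_u\phi_\mu$ for the derivative with respect to $\mu$ in the direction $u$. Partial derivatives of $\phi$ of all orders, taken at distinct points, are linearly independent.

Let $u_1,u_2$ be linearly independent unit vectors in the plane spanned by $e_1,e_2$, and let $0<\tau<1/2$. Consider the $K-2$ \emph{sites}
\[
0,\qquad v=e_1,\qquad \tau u_1,\qquad \tau u_2,\qquad -je_1\quad(1\le j\le K-6).
\]
Put classes $1,2$ at $0$, classes $3,4$ at $v$, and one class at each remaining site. Give every class weight $1/K$, and call the resulting mixture density $g_\tau$. We use the inner product $\langle f,f'\rangle=\int ff'/g_\tau$.

Let $\cT_\tau$ be the span of $\phi_s$ and the coordinates of $\nabla\phi_s$, over all sites $s$, together with the coordinates of $\nabla\partial_{e_1}\phi_v$. Let $P=P_\tau$ be the projection onto its orthogonal complement. For $h\in\R^d$, define
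\begin{align}
B(h)=\frac1K\left(\partial_h^2-\partial_{u_1}^2\right)\phi_0,\qquad
V(h)=\frac12\|PB(h)\|^2,\qquad
\psi=\frac1{3K}\partial_{e_1}^3\phi_v .
\end{align}
The function $V(h)$ will be the cost of separating classes $1,2$ along $h$ when the truth separates them along $u_1$. The function $\psi$ will be the effect of moving weight between classes $3$ and $4$. The reduction of a mixture likelihood to moment matching is familiar at low signal-to-noise ratio \cite{Katsevich23}. Rank-one fitting in an anisotropic norm is also known to admit spurious minima \cite{Zhang18}. What we need is such a minimum in a norm that comes from a Gaussian mixture, with a residual that is correlated with $\psi$.

\begin{lemma}\label{lem:trap}
One can choose $u_1,u_2,\tau$ and a compact set $\Omega\subset\R^d$ such that $\min_\Omega V<\min_{\partial\Omega}V$, and $\langle PB(h),\psi\rangle$ is nonzero and of constant sign on $\Omega$.
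\end{lemma}

\begin{proof}
All sites lie in a plane. By the orthogonality of Hermite polynomials, functions with different numbers of derivatives normal to that plane are orthogonal. The generators of $\cT_\tau$ have at most one such derivative. So for $h=(h',h'')\in\R^2\times\R^{d-2}$,
\[
V(h)\ge V(h',0)+c_0|h''|^4,\qquad\langle PB(h),\psi\rangle=\langle PB(h',0),\psi\rangle .
\]
It suffices to treat $d=2$ and then take the product of $\Omega$ with a closed ball.

\emph{Step 1: a nonzero correlation.} In this step and the next we use the inner product with $\tau=0$. Let $\cS$ be spanned by the derivatives of $\phi$ at $0$ of order at most three, and by the generators of $\cT_\tau$ at the sites $v$ and $-je_1$. Let $\Pi$ be the projection onto $\cS^\perp$, and put $\Phi(u)=\Pi\partial_u^4\phi_0$. We claim that $\langle\Phi(e_1),\psi\rangle\ne0$.

The sites now lie on the first axis, so Hermite orthogonality in the direction $e_2$ reduces the claim to one dimension. There, after division by $\phi_0$, the space $\cS$ consists of the functions $\sum_sP_s(y)e^{sy}$, where each polynomial $P_s$ has a prescribed bound on its degree. We use the classical fact that a nonzero function in a space of this form and of dimension $j+1$ has at most $j$ real zeros, counted with multiplicity \cite{Karlin66}.

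Let $l$ be the dimension of $\cS$ in one variable. Adjoining either $\partial_{e_1}^4\phi_0$ or $\psi$ to $\cS$ gives a space of the same form and of dimension $l+1$. The nonzero function $\Phi(e_1)$ lies in the first space, so it changes sign at $j\le l$ points. The second space has a subspace of the same form and of dimension $j+1$. That subspace contains a nonzero function vanishing at these $j$ points. Its zeros there are simple and it has no others, so it is not orthogonal to $\Phi(e_1)$. Since $\Phi(e_1)\perp\cS$, the claim follows.

\emph{Step 2: the directions.} By Step 1, the projection $\bar\psi$ of $\psi$ onto the span of all $\Phi(u)$ is nonzero. As $\Phi(e_1)$ and $\Phi(e_2)$ are independent, we can choose $u_2\in\{e_1,e_2\}$ with $\Phi(u_2)$ not parallel to $\bar\psi$. Let $\psi'\ne0$ be the component of $\bar\psi$ orthogonal to $\Phi(u_2)$. Then $u\mapsto\langle\Phi(u),\psi'\rangle$ is a nonzero quartic form that vanishes at $u_2$. Choose a unit vector $u_1$ near $u_2$ at which it does not vanish. We obtain
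\begin{align}\label{eq:rho}
\rho:=\frac{\langle\Phi(u_1),\Phi(u_2)\rangle}{\|\Phi(u_2)\|^2}>0,\qquad
\langle\rho\Phi(u_2)-\Phi(u_1),\psi\rangle\ne0 .
\end{align}

\emph{Step 3: small $\tau$.} Write $D_i=\partial_{u_i}$, and identify an operator with its action on $\phi$ at $0$. Thus $\phi_{\tau u_i}=e^{\tau D_i}$. For $\{i,j\}=\{1,2\}$, the space $\cT_\tau$ contains $1,D_1,D_2$ and
\begin{align}
\tau^{-2}\left[6(e^{\tau D_i}-1)-\tau D_i(4+2e^{\tau D_i})\right]&=D_i^2-\frac{\tau^2}{12}D_i^4+O(\tau^3),\label{eq:h1}\\
6\tau^{-3}\left[\tau D_i(1+e^{\tau D_i})-2(e^{\tau D_i}-1)\right]&=D_i^3+O(\tau),\\
\tau^{-1}D_j(e^{\tau D_i}-1)&=D_1D_2+\frac\tau2D_i^2D_j+O(\tau^2).\label{eq:h3}
\end{align}
Each remainder is bounded by the indicated power of $\tau$ times $C_0e^{C_0|y|}\phi_0(y)$. Since $g_\tau\ge\phi_0/K$, all inner products below converge by dominated convergence.

The two versions of (\ref{eq:h3}) differ by $\frac\tau2(D_1^2D_2-D_1D_2^2+O(\tau))$. Hence the nine generators at the three merging sites can be replaced by nine functions that converge to
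\[
1,\quad D_1,\quad D_2,\quad D_1^2,\quad D_1D_2,\quad D_2^2,\quad D_1^3,\quad D_2^3,\quad D_1^2D_2-D_1D_2^2 .
\]
These limits and the generators at the other sites form a basis of a space $\cT_0$, and $\cS=\cT_0\oplus\R D_1^2D_2$. Let $P_0$ be the projection onto $\cT_0^\perp$. By (\ref{eq:h1}) and (\ref{eq:h3}),
\[
P_\tau D_i^2=\frac{\tau^2}{12}\left(P_0D_i^4+o(1)\right),\qquad
P_\tau D_1D_2=-\frac\tau2\left(P_0D_1^2D_2+o(1)\right).
\]
Therefore, locally uniformly in $\xi\in\R^2$,
\begin{align}
\frac{12K}{\tau^2}P_\tau B(\tau\xi_1u_1+\xi_2u_2)\longrightarrow
P_0\left(\xi_2^2D_2^4-D_1^4-12\xi_1\xi_2D_1^2D_2\right).
\end{align}
The squared norm of the limit is a strictly convex quadratic in $(\xi_2^2,\xi_1\xi_2)$, and these are coordinates on the half-plane $\xi_2>0$. Minimizing over $\xi_1\xi_2$ replaces $P_0$ by $\Pi$. By (\ref{eq:rho}), there is a unique minimizer in the half-plane, and it has $\xi_2^2=\rho$. At that point the limit equals $\rho\Phi(u_2)-\Phi(u_1)$, which is not orthogonal to $\psi$.

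Take a small closed disc around the minimizer, and then take $\tau$ small. The image of the disc under $\xi\mapsto\tau\xi_1u_1+\xi_2u_2$ is the required set $\Omega$.
\end{proof}

Fix these choices and put $V_0=\min_\Omega V$. Replace $e_1$ by a suitable $e=\pm e_1$ in the definition of $\psi$. Then, for some $\nu>0$,
\begin{align}\label{eq:trap}
V\ge V_0+3\nu\ \text{ on }\partial\Omega,\qquad\langle PB(h),\psi\rangle\le-3\nu\ \text{ on }\Omega .
\end{align}

\subsection{The true parameter and the likelihood near it}

Consider two classes with weights $Ww,W(1-w)$ and means $\mu,\mu'$. We describe them by their total weight $W$ and by their center, spread and skewness:
\[
\bar\mu=w\mu+(1-w)\mu',\qquad z=\sqrt{w(1-w)}\,(\mu-\mu'),\qquad\kappa=\frac{1-2w}{\sqrt{w(1-w)}}.
\]
Their contribution to the mixture density is smooth in these coordinates, with Taylor expansion
\begin{align}\label{eq:pair}
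W\left[\phi_{\bar\mu}+\frac12\partial_z^2\phi_{\bar\mu}+\frac\kappa6\partial_z^3\phi_{\bar\mu}+O(|z|^4)\right].
\end{align}
Let $(x,\kappa')$ be the spread and skewness of classes $1,2$, and let $(z,\kappa)$ be those of classes $3,4$. Let $a$ collect the two total weights, the two centers, and the weights and means of the other classes, with one redundant weight removed. Then $(a,x,z,\kappa',\kappa)$ are smooth coordinates for $\theta$. Let $a_*$ be the value of $a$ for the mixture $g_\tau$.

Take $\cK$ to be a compact neighborhood of $\{a=a_*,\ x=z=0,\ |\kappa'|,|\kappa|\le2\}$, and take $R\ge\operatorname{diam}\cK$. On $\Ball$, distances and gradient norms in the two coordinate systems agree up to factors $C_0$.

Write $H=H_t$. Suppose first that $H\le Mm$ for a constant $M$. Compare the two parameters with $a=a_*$, $x=z=0$, $\kappa'=0$ and $\kappa\in\{0,\eps\}$. They give the same law to the unlabeled samples, and the divergence between the laws of the labeled samples is $O(1)$. Their weight vectors differ by order $\eps$. Le Cam's two-point bound \cite[Ch.~2]{Tsybakov09} then gives (\ref{eq:lower}) for any estimator, with $c$ depending on $M$.

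It remains to treat $Mm\le H\le cm^2$ with $M$ large. For a small constant $\beta\in(0,1]$, set
\[
r=\eps^2\sqrt H,\qquad b=\beta/\sqrt H,\qquad S=b^{1/3},
\]
and take as the true parameter
\begin{align}\label{eq:truth}
a=a_*,\qquad x_*=\eps u_1,\qquad z_*=Se,\qquad\kappa'_*=0,\qquad\text{any }\kappa_*\in[-1,1].
\end{align}
We will choose constants in the order $\beta$, $\alpha$, $\eta$, and finally $c$ and $M$, where $\alpha$ is introduced below. Constants $c_0,C_0$ depend on none of these. The symbols $O(\cdot)$ and $o(\cdot)$ refer to the limit $H/m\to\infty$ with $\beta,\alpha,\eta$ fixed, uniformly in everything else. In this limit $m\to\infty$. From $H\le m^2$ and $H\le\lambda n/m$ we get
\begin{align}\label{eq:scales}
\eps=o(r),\quad b=o(\eps),\quad S\ge\beta^{1/3}\eps^{2/3},\quad\gamma\le1/H=o(\eps^2),\quad n^{-1/2}=o(\eps^2),\quad\sigma=O(\eps^4).
\end{align}

For a large fixed $C'$, let $\cR$ be the region where $|a-a_*|+|z-z_*|+|x|\le C'\eps$ and $|\kappa'|,|\kappa|\le2$. The value of $C'$ affects only the error terms. Define
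\[
h=x/\eps,\qquad\zeta=(a-a_*,\,S(z-z_*)),\qquad\Delta=|\zeta|+\eps^2+b|\kappa-\kappa_*| .
\]
Let $G$ be the linear map whose columns are the derivatives of the mixture density in $a$ at $g_\tau$, followed by the coordinates of $\frac2K\nabla\partial_e\phi_v$. It is injective, and its range consists of the functions in $\cT_\tau$ with integral zero. The remaining direction $g_\tau\in\cT_\tau$ is orthogonal to every function with integral zero. So, on such functions, $P$ is the projection off the range of $G$. Put
\begin{align}
J=G\zeta+\eps^2B(h)+b(\kappa-\kappa_*)\psi .
\end{align}

\begin{lemma}\label{lem:exp}
On the event of Lemma \ref{lem:event}, uniformly on $\cR$, we have $f_\theta-f_*=J+o(\Delta)$ and
\begin{align}
U&=\tfrac12\|J\|^2+o(\Delta^2),& U_n&=\tfrac12\|J\|^2+o(\Delta^2),\label{eq:value}\\
\nabla_\zeta U_n&=G^{\mathsf T}J+o(\Delta),& b^{-1}\partial_\kappa U_n&=\langle J,\psi\rangle+o(\Delta).\label{eq:grad}
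\end{align}
Here $G^{\mathsf T}$ is the adjoint of $G$, and a function of $y$ is called $o(1)$ if it is bounded by $o(1)e^{C_0|y|}\phi_0(y)$.
\end{lemma}

\begin{proof}
On $\cR$ we have $z/S=e+o(1)$. By (\ref{eq:pair}), $\partial_\zeta f_\theta=G+o(1)$ and $b^{-1}\partial_\kappa f_\theta=\psi+o(1)$. When $\zeta=0$ and $\kappa=\kappa_*$, the same expansion gives $f_\theta-f_*=\eps^2(B(h)+o(1))$. Integrating in $(\zeta,\kappa)$ yields $f_\theta-f_*=J+o(\Delta)$.

The ratios $f_\theta/g_\tau$ and $f_*/g_\tau$ tend to one and lie between $e^{-C_0(1+|y|)}$ and $e^{C_0(1+|y|)}$. Apply dominated convergence to
\[
U=\int_0^1(1-s)\int\frac{(f_\theta-f_*)^2}{(1-s)f_\theta+sf_*}\,dy\,ds,\qquad
\partial U=\int\frac{(f_\theta-f_*)\,\partial f_\theta}{f_\theta}\,dy .
\]
This proves (\ref{eq:value}) and (\ref{eq:grad}) with $U$ in place of $U_n$.

Let $Z=U_n-U$. Its derivatives up to order four are $O(n^{-1/2})$. By (\ref{eq:pair}), for every $y$, the gradient $\nabla_z\log f_\theta$ vanishes at $z=0$, and $\partial_\kappa\log f_\theta$ vanishes there together with its first two derivatives in $z$. The same is then true of $Z$. Hence $\nabla_\zeta Z$ and $b^{-1}\partial_\kappa Z$ are $O(n^{-1/2})$.

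At $x=0$, the function $Z$ does not depend on $\kappa'$ and has zero gradient in $x$. Since $Z(\theta_*)=0$, it follows that $Z=O(\eps^2n^{-1/2})$ when $\zeta=0$ and $\kappa=\kappa_*$. Integrating as before gives $Z=O(\Delta n^{-1/2})$ on $\cR$. Finally, $n^{-1/2}=o(\Delta)$ by (\ref{eq:scales}).
\end{proof}

\subsection{EM enters the trap}

For $0<\alpha\le\nu$, let $\Omega_\alpha=\{h\in\Omega:V(h)<V_0+\alpha\}$. By (\ref{eq:trap}), this is a nonempty open set at positive distance from $\partial\Omega$. A subscript $s$ will denote the value of a quantity at $\theta^s$.

The supervised estimate consists of the class frequencies and class averages. So $h_0$ converges in law to $\mathcal N(u_1,\frac K2I)$, and eventually $\mathbb P(h_0\in\Omega_\alpha)\ge3\eta$ for some $\eta=\eta(\alpha)>0$. We apply Lemma \ref{lem:event} with this $\eta$.

We also need the gradient function $\Gamma_\theta(\mu)=\mathbb P_n[\phi_\mu/f_\theta]$ of the mixture likelihood \cite{Lindsay83}. The Sobolev argument of Lemma \ref{lem:event} shows that, with probability at least $1-\eta$, the function $\Gamma_\theta-\E\Gamma_\theta$ and its first two derivatives in $\mu$ are $O(n^{-1/2})$, uniformly for $|\mu|\le1$ and $\theta\in\Ball$. From now on we work on the intersection of these two events with $\{h_0\in\Omega_\alpha\}$. It has probability at least $\eta$.

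Let $N=\lceil m^{11/12}\rceil$. For $s\le2N$, Theorem \ref{thm:upper} gives $|\delta_s|=O(\eps)$ and $U(\theta^s)=O(\eps^2/(s+1))$. Thus $\theta^s\in\cR$ and $b|\kappa_s-\kappa_*|=o(\eps^2)$. By (\ref{eq:value}) and the injectivity of $G$,
\[
\Delta_s=O\left(\sqrt{U(\theta^s)}+\eps^2\right)=O\left(\eps/\sqrt{s+1}\right).
\]

We first show that $h$ hardly moves during this period. We have $\E\Gamma_\theta(\mu)-1=\int(f_*-f_\theta)\phi_\mu/f_\theta$. So the first two derivatives of $\log\Gamma_{\theta^s}$ are $O(\Delta_s)$ on $|\mu|\le1$. The unlabeled samples alone would update $\mu_k$ to $\mu_k+\nabla\log\Gamma_{\theta^s}(\mu_k)$. The actual update is a convex combination of this point and the labeled class average, with weight $O(\gamma)$ on the latter. This is the sample version of the identity used in \cite{Sula22}.

For $k=1,2$ both points are $O(\eps)$, and $|\mu_1-\mu_2|=O(\eps)$. One iteration therefore changes $\mu_1-\mu_2$ by $O(\eps(\Delta_s+\gamma))$. Moreover,
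\[
\sum_{s\le2N}(\Delta_s+\gamma)=O(\eps\sqrt N+\gamma N)=o(1),\qquad\kappa_s'=O(\eps).
\]
Hence $h_s=h_0+o(1)$ for all $s\le2N$.

We next show that $\zeta$ reaches its equilibrium. By (\ref{eq:Ft}) and (\ref{eq:barrier}), $F_N-F_{2N}=O(\eps^2/N)$. By (\ref{eq:step}), there is $s_1\in[N,2N)$ with
\[
|\nabla F(\theta^{s_1})|=O(\eps/N)=O(\eps^{17/6})=o(S\eps^2).
\]
At this iterate $\gamma\nabla L=o(\eps^3)$ and $\gamma L=o(\eps^4)$. So $\nabla_\zeta U_n=o(\eps^2)$, and (\ref{eq:grad}) gives $G^{\mathsf T}J=o(\Delta)$. It follows that $\zeta=O(\eps^2)$, and then that $J=\eps^2PB(h)+o(\eps^2)$. By (\ref{eq:value}),
\begin{align}\label{eq:entry}
F_{s_1}\le\eps^4\left(V_0+\alpha+o(1)\right).
\end{align}

\subsection{EM stays in the trap}

Theorem \ref{thm:upper} gives $|\delta_s|=O(r)$ for all $s\le t$. Thus $b|\kappa_s-\kappa_*|=O(\eps^2)$, and $|\kappa'_s|,|\kappa_s|\le2$ if $c$ is small. We prove by induction that, for $s_1\le s\le t$,
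\begin{align}\label{eq:stay}
h_s\in\Omega,\qquad V(h_s)\le V_0+2\nu,\qquad|\zeta_s|\le C_0\eps^2,\qquad|\delta_s|\le C_0r .
\end{align}

Suppose that $s=s_1$, or that (\ref{eq:stay}) holds at $s-1$. Then $\theta^s\in\cR$ and $h_s\in\Omega$. For $s=s_1$ this was shown above. For $s>s_1$, the step has length $O(\eps^2)$ by (\ref{eq:step}), (\ref{eq:barrier}) and (\ref{eq:entry}). The set $\{h\in\Omega:V\le V_0+2\nu\}$ is at positive distance from $\partial\Omega$, and $\zeta=O(\eps^2)$ implies $z-z_*=o(\eps)$. So such a step leaves neither $\Omega$ nor $\cR$.

Lemma \ref{lem:exp} therefore applies at $\theta^s$. Since $\Delta_s=O(\|J_s\|+\eps^2)$, it gives, together with (\ref{eq:L}),
\begin{align}\label{eq:energy}
F_s\ge\left(\tfrac12-o(1)\right)\|J_s\|^2+2c_L\gamma|\delta_s|^2-o(\eps^4).
\end{align}
Compare this with $F_s\le F_{s_1}\le C_0\eps^4$. We obtain $\|J_s\|\le C_0\eps^2$ and $|\delta_s|^2\le C_0\eps^4/\gamma$. By (\ref{eq:step}), we also obtain
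\[
|\theta^s-\theta^{s_1}|^2\le C_0t(F_{s_1}-F_s)\le C_0t\eps^4 .
\]
As $|\delta_{s_1}|=o(r)$, these bounds give $|\delta_s|\le C_0r$. Consequently $b|\kappa_s-\kappa_*|\le C_0\beta\eps^2$ and $|\zeta_s|\le C_0\eps^2$.

Now use $\|J_s\|\ge\|PJ_s\|$ in (\ref{eq:energy}) and expand the square:
\begin{align}\label{eq:tilt}
F_s\ge\eps^4V(h_s)+\eps^2b(\kappa_s-\kappa_*)\langle PB(h_s),\psi\rangle-o(\eps^4).
\end{align}
With (\ref{eq:entry}), this yields $V(h_s)\le V_0+\alpha+C_0\beta+o(1)$. For small $\beta$, the right side is at most $V_0+2\nu$. This completes the induction.

\subsection{The weights drift}

Write $P\psi=\psi-G\zeta^\circ$ for a fixed vector $\zeta^\circ$. Let $s_1\le s\le t$. For small $\beta$, relations (\ref{eq:grad}), (\ref{eq:trap}) and (\ref{eq:stay}) give at $\theta^s$
\[
b^{-1}\partial_\kappa U_n-\zeta^\circ\cdot\nabla_\zeta U_n
=\langle J_s,P\psi\rangle+o(\eps^2)
\le(-3\nu+C_0\beta+o(1))\eps^2\le-\nu\eps^2 .
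\]
The left side is the derivative of $U_n$ along a vector of length at most $C_0/b$ in the parameter $\theta$. Hence $|\nabla U_n(\theta^s)|\ge c_0b\eps^2=c_0\beta r/H$. The labels contribute at most $\gamma|\nabla L|\le(C_0|\delta_s|+o(r))/H$. So there is a constant $c_1>0$, independent of $\beta,\alpha,\eta$, such that
\begin{align}\label{eq:force}
|\delta_s|\le c_1\beta r\quad\Longrightarrow\quad|\nabla F(\theta^s)|\ge c_0\beta r/H .
\end{align}

There are two cases.
\begin{itemize}
\item Suppose that $|\delta_s|\le c_1\beta r$ for all $s_1\le s<t$. There are at least $H/2$ such steps. By (\ref{eq:step}) and (\ref{eq:force}), each lowers $F$ by at least $c_0(\beta r/H)^2$.
\item Otherwise, the steps from $s_1$ up to the first violation have total length at least $c_1\beta r-o(r)$. By the same two inequalities, each lowers $F$ by at least $c_0\beta r/H$ times its length.
\end{itemize}
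Since $r^2/H=\eps^4$, both cases give $F_t\le F_{s_1}-c_2\beta^2\eps^4$, where $c_2>0$ does not depend on $\beta,\alpha,\eta$.

Fix $\beta$ small enough for the two requirements above, and set $\alpha=\min\{\nu,c_2\beta^2/2\}$. By (\ref{eq:entry}), (\ref{eq:tilt}) and $V(h_t)\ge V_0$,
\[
\eps^2b(\kappa_t-\kappa_*)\langle PB(h_t),\psi\rangle\le-\left(c_2\beta^2/2-o(1)\right)\eps^4 .
\]
The inner product lies in $[-C_0,-3\nu]$. Thus, for $M$ large, there is a constant $c_3>0$ such that
\begin{align}\label{eq:drift}
\kappa_t-\kappa_*\ge c_3r=c_3\sqrt H/m .
\end{align}
On $\cR$, the skewness $\kappa$ is a Lipschitz function of the weights, and $r\ge\eps$. So (\ref{eq:drift}) proves (\ref{eq:lower}). \qed

\section{Proof of Theorem \ref{thm:threshold}}

\subsection{Items 1) and 2)}

If $n=o(m^3)$, then for large $m$ Theorem \ref{thm:upper} applies to all $t$ and gives $\sup_t|\delta_t|^2=O_P(1/m+n/m^3)$. This proves both ``if'' parts.

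Conversely, apply Theorem \ref{thm:lower} with $t=\lfloor cm^2\rfloor$. For some $\theta_*\in\cK$, with probability at least $c$, the squared error is at least a constant times $\min\{n/m^3,1\}$. This is not $O(1/m)$ unless $n=O(m^2)$, and it does not tend to zero unless $n=o(m^3)$.

\subsection{Item 3)}

All $t\ge n/m$ have the same value $H=n/m$, for which $r\to\sqrt\Lambda$. The parameter (\ref{eq:truth}) and the event used in the previous section depend on $t$ only through $H$. Take $\kappa_*=-c_3\sqrt\Lambda/3$. By (\ref{eq:drift}), with probability at least $\eta$,
\[
\kappa_t\ge c_3\sqrt\Lambda/3\qquad\text{for all }t\ge n/m .
\]
So class $3$ is heavier than class $4$ by a constant factor under $\theta_*$, and lighter by a constant factor under $\theta^t$. By (\ref{eq:stay}), the true and fitted means of both classes are $v+o(1)$.

The site $v$ has a strictly larger first coordinate than every other site. Choose a fixed unit ball far enough along the positive first axis. On this ball, for large $m$, the true posterior probability of class $3$ exceeds that of every other class by a constant. The fitted classifier prefers class $4$ to class $3$ on the whole ball. The ball has $f_*$-probability bounded below, so the excess error is at least a constant.

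Finally, the excess error of $\theta^0$ is at most $\sum_k\int|p_{\theta^0}(k,y)-p_*(k,y)|\,dy$, which is $O_P(m^{-1/2})$. \qed

\end{document}
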